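# Factor-Two Barriers in Proportionally Fair Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A choice of $k$ centers for $n$ agents is $\rho$-proportionally fair if no $n/k$ agents can all get more than $\rho$ times closer to some other location. Micha and Shah [13] studied this notion when centers may be placed anywhere, and proved that greedy capture achieves $\rho=2$ in Euclidean space. Cookson, Deltl and Oh [4] recently showed that with such free placement, a 2-proportionally fair clustering exists in every metric. We prove three lower bounds at this factor.

For the $L^\infty$ distance, with the dimension part of the input, finding a $\rho$-proportionally fair clustering is NP-hard for every $\rho<2$. This holds even if $k=5$, an exactly fair clustering is promised to exist, and any constant number of extra centers is allowed.

For connected planar graphs with one agent per vertex, and every fixed integer $q=n/k\ge7$, it is NP-hard to distinguish instances that admit exact fairness from those that admit no factor below $\max\{4/3,\,2-32/q\}$. The limit 2 is optimal. In contrast, when $n/k\le3$, an exactly fair clustering exists on every connected graph and can be found efficiently.

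Finally, greedy capture guarantees the factor 2 for a norm on $\mathbb R^t$ if and only if the norm comes from an inner product, and it guarantees a smaller factor for no norm.

## 1 Introduction

A city that builds $k$ clinics for $n$ residents pays for each with the taxes of $n/k$ people. A group of that size has a legitimate complaint if all of its members would be closer to some site that was passed over. Chen et al. [1] called a clustering *proportionally fair* if no such complaint can be made, and $\rho$-proportionally fair if no such group can improve by a factor larger than $\rho$. Their *greedy capture* algorithm achieves $\rho=1+\sqrt2$ in every metric.

Micha and Shah [13] considered the case where every point of the space is a feasible center. By introducing the *Apollonius radius* of a metric, they improved the guarantee of greedy capture to 2 for the $L^2$ distance. For $L^1$ and $L^\infty$, they showed that greedy capture does not improve and that no algorithm can guarantee a factor below 1.4. They also proved that exact fairness is attainable on trees. For connected graphs with one agent per vertex, they obtained exact fairness when $k\ge n/2$, and asked about existence and computation when $k<n/2$.

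Much has since been learned about existence. Cookson, Deltl and Oh [4] proved that the factor 2 is attainable whenever the agents' locations are feasible centers. A matching lower bound, with agents and feasible centers coinciding, is due to Trinh [14] and to Cookson et al. [3]. The latter derive it from an example of Filtser and Filtser [6] with three voters on a circle. With arbitrary feasible centers, the lower bound rises to 2.1508 [3].

These results concern the worst instances. They leave room for an efficient algorithm that is nearly fair whenever the instance permits it. Deciding exact fairness is NP-hard for finite sets of feasible centers in the plane [13], but we know of no earlier constant-factor hardness result. We show that, on graphs and under $L^\infty$, even the promise of an exactly fair solution does not let an efficient algorithm beat the factor 2, unless P = NP.

### 1.1 Our Contribution

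In Section 3, we show that the Apollonius radius determines the guarantee of greedy capture exactly, for every norm on $\mathbb R^t$. We deduce that the factor 2 of [13] cannot be lowered, and that it extends to no non-Euclidean norm. In particular, it fails for every $L^p$ with $p\ne2$ and $t\ge2$.

In Section 4, we study connected graphs with one agent per vertex. We extend the range of exact fairness from $k\ge n/2$ to $k\ge n/3$. We then show that exact fairness can fail for every integer $q=n/k\ge7$, by a factor that is at least $4/3$ and tends to 2 as $q$ grows.

This construction builds on the circle of [6], on the replication argument of [1, 3], and on a nine-vertex graph of Gerbner et al. [8] in which the second player wins the one-round Voronoi game. We know the thesis [14] only through [3, 4], and claim no priority for non-existence on graphs as such. Our addition is a gadget that works at every fixed $q\ge7$, even with a center open directly next to it. This lets us attach it to other graphs.

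In Section 5, we prove our main results. First, on connected planar graphs with fixed $q\ge7$, the gap from Section 4 is NP-hard to decide. This settles the computational question of [13] for every fixed value of $\lceil n/k\rceil$ except 4, 5 and 6. Second, for $L^\infty$ in unbounded dimension, we raise the lower bound for polynomial-time algorithms from 1.4 to 2, assuming P $\ne$ NP. Both limits match the existence guarantee of [4].

## 2 Preliminaries

We are given a collection $\mathcal N$ of $n$ agents in a metric space $(\mathcal X,d)$, possibly sharing locations, and a number $k\le n$. Throughout, the set of feasible centers is $\mathcal M=\mathcal X$. A *$k$-clustering* is a nonempty set $X\subseteq\mathcal M$ of at most $k$ centers. The *cost* of agent $i$ is $d(i,X)=\min_{x\in X}d(i,x)$. We call $q=\lceil n/k\rceil$ the *quota*.

▶ **Definition 1** ([1]). *For $\rho\ge1$, a $k$-clustering $X$ is $\rho$-proportionally fair if there are no $S\subseteq\mathcal N$ and $y\in\mathcal M$ such that $|S|\ge q$ and $\rho\cdot d(i,y)<d(i,X)$ for every $i\in S$. Such a set $S$ is a blocking coalition. For $\rho=1$, we say that $X$ is exactly fair.*

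Adding centers preserves fairness, so requiring exactly $k$ centers would not affect existence or complexity.

In a *graph instance*, $G=(V,E)$ is a connected unweighted graph, $d$ is its shortest-path distance, and $\mathcal N=\mathcal M=V$. For $y\notin X$, let
$$W(y)=\{v\in V: d(v,y)<d(v,X)\}.$$
Then $X$ is exactly fair if and only if $|W(y)|<q$ for all $y\notin X$.

▶ **Lemma 2.** *The set $W(y)$ contains $y$, is disjoint from $X$, and induces a connected subgraph. Its members other than $y$ have cost at least 2.*

**Proof.** If $p$ lies on a shortest path from $v\in W(y)$ to $y$, then
$$d(p,X)\ge d(v,X)-d(v,p)>d(v,y)-d(v,p)=d(p,y),$$
so $p\in W(y)$. This gives connectivity. The other claims follow from the definition. ◀

## 3 Greedy Capture in Normed Spaces

Greedy capture grows balls around all locations at a common rate. When a ball contains $q$ remaining agents, its center is opened and the agents in it are removed. Balls around open centers keep growing and remove every agent they reach. The output is the set of opened centers, which may number fewer than $k$. This section concerns that output, as analyzed in [1, 13]. It does not cover variants that place the unused centers strategically.

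Fix a norm on $\mathbb R^t$ and $\rho>1$. For a unit vector $e$, let
$$P_\rho(e)=\{p:\rho\|p-e\|\le\|p\|\}.$$
The Apollonius radius $A(\rho)$ is the supremum, over unit vectors $e$, of the radius of a smallest ball containing $P_\rho(e)$. Micha and Shah [13, Theorem 3] proved that greedy capture is $\rho$-proportionally fair whenever $A(\rho)\le\rho/(\rho+1)$. We first show that this condition is also necessary.

▶ **Lemma 3.** *If $A(\rho)>\rho/(\rho+1)$, then there is an instance with $k=2$ on which the output of greedy capture is not $\rho$-proportionally fair.*

**Proof.** Choose $e$ and $R>\rho/(\rho+1)$ such that no ball of radius $R$ contains $P_\rho(e)$. Let $P^\circ=\{p:\rho\|p-e\|<\|p\|\}$. For $p\in P_\rho(e)\setminus\{e\}$ and $0\le\lambda<1$, the point $p_\lambda=e+\lambda(p-e)$ satisfies
$$\|p_\lambda\|\ge\|p\|-(1-\lambda)\|p-e\|\ge(\rho-1+\lambda)\|p-e\|>\rho\|p_\lambda-e\|.$$
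Thus $P^\circ$ is dense in $P_\rho(e)$, and no closed ball of radius $R$ contains $P^\circ$. By compactness, the same holds for some finite $S\subset P^\circ$. Add to $S$ a point $se$ with $\rho/(\rho+1)<s<\min\{R,1\}$. This point also lies in $P^\circ$.

Place one agent at each point of $S$ and $|S|$ agents at the origin, so that $q=|S|$. Greedy capture opens the origin at radius zero. By radius $s$, the ball around the origin has removed a member of $S$, and no ball has yet contained all of $S$. Fewer than $q$ agents then remain, so the output is $\{0\}$. The coalition $S$ blocks it by deviating to $e$. ◀

It remains to find the norms with $A(2)\le2/3$. We use a theorem of Lorch [12]: if there is a constant $\gamma>1$ such that $\|u\|=\|v\|$ implies $\|u+\gamma v\|=\|\gamma u+v\|$, then the norm comes from an inner product.

▶ **Theorem 4.** *For every norm on $\mathbb R^t$ and every $\rho<2$, greedy capture fails to be $\rho$-proportionally fair on some instance. It is 2-proportionally fair on all instances if and only if the norm comes from an inner product.*

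**Proof.** The set $P_\rho(e)$ contains $\frac{\rho}{\rho+1}e$ and $\frac{\rho}{\rho-1}e$, so $A(\rho)\ge\rho/(\rho^2-1)$. For $1<\rho<2$, this exceeds $\rho/(\rho+1)$, and Lemma 3 gives the first claim. The "if" direction of the second claim is [13, Theorem 5].

Conversely, suppose greedy capture is always 2-proportionally fair. By Lemma 3 and scaling, for every unit vector $e$, the set
$$Q(e)=\{p:2\|p-3e\|\le\|p\|\}$$
lies in a ball of radius 2.

We first show that the norm is strictly convex. Otherwise, let $[a,b]$ with $a\ne b$ be a maximal segment on the unit sphere. Then $\|3a+3b\|=6$, so $3a+3b\in Q(a)$. Convexity and maximality give $\|a+(a-b)/2\|>1$, that is, $\|3a-b\|>2$. Hence $3a-(1+\delta)b\in Q(a)$ for small $\delta>0$. These two points of $Q(a)$ are at distance $4+\delta$, a contradiction.

Since $Q(e)$ contains $2e$ and $6e$, strict convexity forces its enclosing ball of radius 2 to be centered at $4e$. Given unit vectors $u,v$, set
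$$s=\frac3{\|2v-u\|},\qquad e=\frac s3(2v-u),\qquad p=2sv.$$
Then $e$ is a unit vector and $p-3e=su$, so $p\in Q(e)$. Therefore
$$2\ge\|p-4e\|=\frac{2s}{3}\|2u-v\|=2\cdot\frac{\|2u-v\|}{\|2v-u\|}.$$
Exchanging $u$ and $v$ shows that $\|2u-v\|=\|2v-u\|$. Replacing $v$ by $-v$ gives Lorch's condition with $\gamma=2$. ◀

## 4 Graphs with One Agent per Vertex

For $k\ge n/2$, any dominating set of size at most $k$ is exactly fair [13]. Below $n/2$, such a set need not exist. We can nevertheless reach $n/3$ by local search.

▶ **Theorem 5.** *Every graph instance with $k\ge n/3$ has an exactly fair clustering, and one can be found in polynomial time.*

**Proof.** By [13], we may assume $q=3$. We maintain a nonempty family of vertex-disjoint paths on three vertices, starting from any one such path. Let $X$ consist of their middle vertices, so $|X|\le n/3\le k$. Call a vertex *used* if it lies on one of the paths. Used vertices have cost at most 1.

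Suppose $|W(y)|\ge3$. By Lemma 2, there is a connected triple $T\subseteq W(y)$ containing $y$, and its other two vertices are unused. Note that every connected triple has a spanning path.

- **Case 1:** $y$ is unused. Add $T$ to the family.

Otherwise, $y$ is an end of a path $(y,x,\ell)$ in the family.

- **Case 2:** $x$ or $\ell$ has an unused neighbor $f\notin T$. Replace this path by the two disjoint connected triples $T$ and $\{x,\ell,f\}$.
- **Case 3:** There is no such neighbor. Let $a\in T$ be adjacent to $y$, and replace the path by $(x,y,a)$. This moves a center from $x$ to $y$.

We claim that Case 3 lowers the total cost. Consider $v\notin\{x,\ell\}$ for which $x$ was a nearest center. Let $p$ be the first vertex outside $\{x,\ell\}$ on a shortest path from $x$ to $v$. Either $p\in T$, and then $d(p,y)<d(p,x)$, or $p$ lies on another path of the family, whose middle vertex is within distance $1\le d(p,x)$ of $p$. In both cases, the cost of $v$ does not increase. The costs of $x$ and $\ell$ increase by at most 1 each, while all three members of $T$ gain at least 1. This proves the claim.

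Thus every step either enlarges the family, or keeps its size and lowers the total cost, which is an integer between 0 and $n^2$. After $O(n^3)$ steps, $X$ is exactly fair. ◀

We now turn to lower bounds. For an integer $q\ge7$, define
$$h=\left\lfloor\frac{q+9}{16}\right\rfloor,\qquad \rho_q=2-\frac2{h+2}.$$
Then $h\ge1$, $q\ge16h-9$, and $\max\{4/3,\,2-32/q\}\le\rho_q<2$. We use two gadgets.

A *star* consists of a *hub* and $q-1$ leaves, where only the hub has further neighbors. If a star contains no center, its leaves have cost at least 2, and its $q$ vertices can deviate to the hub. So for $\rho<2$, every $\rho$-proportionally fair clustering has a center in every star.

A *ring* is built from a cycle of length $6h$ with three equally spaced *anchors* $a_1,a_2,a_3$. We attach $w_j-1$ leaves to $a_j$, where
$$w_1=\left\lfloor\frac{q-1}2\right\rfloor,\qquad w_2=\left\lceil\frac{q-1}2\right\rceil,\qquad w_3=q-8h+4.$$
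Since $q\ge16h-9$, we have $w_3\ge w_2$, so any two of these numbers sum to at least $q-1$. To attach the ring to an outside vertex $z$, we join $z$ by a path of length $2h$ to the midpoint of the short arc between $a_1$ and $a_2$. The interior vertices of this path belong to the ring. Its number of vertices is therefore
$$6h+(w_1+w_2+w_3-3)+(2h-1)=2q-1.$$

A ring is one vertex short of being entitled to two centers. The next lemma shows that it needs two anyway.

▶ **Lemma 6.** *Consider a graph instance with quota $q\ge7$ that contains a ring attached to $z$, and a clustering $X$.*

1. *If $X$ has at most one center in the ring, then $X$ is not $\rho$-proportionally fair for any $\rho<\rho_q$.*
2. *If $z,a_2,a_3\in X$, then $|W(y)|<q$ for every $y\notin X$ in the ring.*

**Proof.** For the first part, let $x$ be the cycle vertex nearest to the center in the ring, or any cycle vertex if there is no such center. Every cycle vertex $p$ has cost at least $\min\{d(p,x),d(p,z)\}$.

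Name the anchors $a,b,c$ so that $x$ lies on the short arc from $a$ to $b$, at distance $j\le h$ from $a$. Let $m$ be the midpoint of the short arc from $b$ to $c$. The distances from $x$ to $b$, $c$ and $m$ are $2h-j$, $2h+j$ and $3h-j$. The vertex $z$ is at distance at least $3h$ from every anchor, and at least $2h$ from $m$. Hence
$$d(b,X)\ge2h-j,\qquad d(c,X)\ge2h+j,\qquad d(m,X)\ge2h.$$
As $x\notin\{b,c\}$, no leaf of $b$ or $c$ is a center. The cost of each such leaf therefore exceeds that of its anchor by 1.

Let $i=\lceil j/2\rceil$, and let $y$ be the vertex $i$ steps from $m$ towards $b$. The leaves of $b$ are at distance $\beta=h-i+1$ from $y$, and those of $c$ are at distance $\gamma=h+i+1$.

- If $j$ is even, their costs are at least $2\beta-1$ and $2\gamma-1$, respectively, and $\gamma\ge\beta\ge(h+2)/2$.
- If $j$ is odd, their costs are at least $2\beta$ and $2\gamma-2$, respectively, and $\gamma\ge h+2$.

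In both cases, every such leaf $v$ satisfies $d(v,X)\ge\rho_q\,d(v,y)$. Subtracting 1 from both distances preserves this inequality, so it holds for $b$ and $c$. It holds for $m$ because $d(m,y)\le h$. All these vertices have positive cost, and there are at least $(q-1)+1$ of them. They form a blocking coalition for every $\rho<\rho_q$.

For the second part, Lemma 2 confines $W(y)$ to a component of the ring with $a_2$ and $a_3$ deleted. The largest component contains $a_1$, and its size is
$$(4h-1)+(w_1-1)+(2h-1)\le\frac{q-1}2+6h-3.$$
This is less than $q$ because $q\ge16h-9>12h-7$. ◀

Recall that a *cactus* is a connected graph in which every edge lies on at most one cycle. Although trees always admit exact fairness, cacti already come arbitrarily close to the worst possible factor.

▶ **Theorem 7.** *For all integers $q\ge7$ and $k\ge2q$, there is a graph instance on a cactus with $n=qk$ vertices in which no $k$-clustering is $\rho$-proportionally fair for any $\rho<\rho_q$.*

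**Proof.** Take $k-2q+1$ stars, join their hubs in a path, and attach $q$ rings to one hub. This cactus has $q(k-2q+1)+q(2q-1)=qk$ vertices. A $\rho$-proportionally fair clustering needs one center in each star and two in each ring, for a total of $k+1$. ◀

## 5 Hardness of Approximation

We first consider graphs. The difficulty in a reduction is that the quota fixes the number of centers at $n/q$, which is usually more than the encoded problem needs. Rings absorb this surplus, since each one takes $1/q$ of a center more than its share.

▶ **Theorem 8.** *Fix an integer $q\ge7$. Given a graph instance on a connected planar bipartite graph with $n=qk$ vertices, it is NP-hard to distinguish between the following cases.*

1. *An exactly fair $k$-clustering exists.*
2. *No $k$-clustering is $\rho$-proportionally fair for any $\rho<\rho_q$.*

**Proof.** We reduce from deciding whether a planar graph $F=(U,D)$ of maximum degree at most 3 has a vertex cover of size $\tau$, which is NP-complete [7]. We may assume $1\le\tau\le\min\{|U|,|D|\}$.

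Start from the vertex set $U$. For each $u\in U$, add a star and join its hub to $u$. For each edge $e=uv\in D$, add a path
$$u,\ t_e^u,\ m_e,\ t_e^v,\ v,$$
and attach $q-3$ leaves to $m_e$. We call the $q$ new vertices the *block* of $e$. If $F$ is disconnected, connect the components by bridges between hubs. Finally, attach
$$r=|U|+q(|D|-\tau)$$
rings to one hub, and set $k=|U|+\tau+2r$.

The resulting graph is connected and planar. It is bipartite because each cycle either has length $6h$ or has length divisible by 4. Its number of vertices is
$$n=(q+1)|U|+q|D|+(2q-1)r=q(|U|+\tau+2r)=qk.$$

Suppose first that $X$ is a $\rho$-proportionally fair $k$-clustering for some $\rho<\rho_q$. It has a center in every star and, by Lemma 6, two in every ring. So at most $\tau$ centers lie in $U$ or in blocks.

For every edge $e=uv$, some center lies at $u$, at $v$, or in the block of $e$. Otherwise, all $q-1$ neighbors of $m_e$ would have cost at least 2, and the block would deviate to $m_e$. Replacing each center in a block by an endpoint of its edge thus yields a vertex cover of size at most $\tau$.

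Conversely, let $C$ be a vertex cover of size $\tau$. Let $X$ consist of $C$, all hubs, and the anchors $a_2,a_3$ of every ring, so that $|X|=k$. We check that $|W(y)|<q$ for every $y\notin X$, using Lemma 2 throughout.

- If $y$ is a leaf of a star, then $W(y)=\{y\}$. If $y$ lies in a ring, Lemma 6 applies.
- Suppose $y\in U\setminus C$. Every edge $e$ at $y$ has its other endpoint in $C$, so $d(m_e,X)\le2=d(m_e,y)$. Hence $W(y)$ contains only $y$ and at most three vertices $t_e^y$.
- Suppose $y$ lies in the block of $e=uv$, where $u\in C$. Vertices of $U$ have cost at most 1, so $W(y)$ is contained in the block. The vertex $t_e^u$ has cost 1, so it belongs to $W(y)$ only if $y=t_e^u$. In that case, $d(t_e^v,X)\le2=d(t_e^v,y)$, so $t_e^v\notin W(y)$. Either way, $|W(y)|\le q-1$.

Thus $X$ is exactly fair. ◀

Since fairness on a graph can be checked in polynomial time, deciding exact fairness is NP-complete for every fixed $q\ge7$. For the same reason, for any $\epsilon\in(0,1)$, it is NP-hard to find a $(2-\epsilon)$-proportionally fair clustering under the promise that an exactly fair one exists. A quota of $O(1/\epsilon)$ suffices for this. The gap cannot be pushed past 2, because a 2-proportionally fair clustering always exists [4].

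Theorem 8 depends on instances where no good clustering exists. For $L^\infty$ with freely placed centers, we know of no such instances at factors near 2. We instead show that a fair clustering would reveal a large independent set in a graph. We use the following consequence of the 2-to-2 Games Theorem, completed by Khot, Minzer and Safra, and a reduction of Dinur, Mossel and Regev.

▶ **Proposition 9** ([5, 11]). *For every $\delta>0$, it is NP-hard to distinguish $n$-vertex graphs in which four independent sets cover at least $(1-\delta)n$ vertices from those in which every independent set has at most $\delta n$ vertices.*

The idea of embedding almost colorable graphs in $L^\infty$, with one coordinate per edge, comes from work of Cohen-Addad, Karthik and Lee [2] on $k$-median and $k$-means. Here, we need the embedding to give an exactly fair clustering as well.

▶ **Theorem 10.** *Fix integers $K\ge k\ge5$ and $1\le\rho<2$. Consider instances in $(\mathbb R^t,L^\infty)$, with $\mathcal M=\mathbb R^t$ and $t$ part of the input, that are promised to have an exactly fair $k$-clustering. Unless P = NP, no polynomial-time algorithm always finds at most $K$ centers such that no group of at least $n/5$ agents can all improve by a factor larger than $\rho$ at a common location. In particular, finding a $\rho$-proportionally fair $k$-clustering of such an instance is NP-hard.*

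**Proof.** Let $\delta=1/(40K)$, and let $F$ be a graph from Proposition 9 with $n\ge2k$ vertices. We create an agent $p_v$ for each vertex $v$, using two kinds of coordinates.

- For each edge $uv$, oriented arbitrarily, there is a coordinate in which $p_u$ has value 2, $p_v$ has value $-2$, and all other agents have value 0.
- For each vertex $v$, there is a coordinate in which $p_v$ has value 2 and all other agents have value 0.

Distinct agents are at distance 4 if they are adjacent in $F$, and at distance 2 otherwise. If $I$ is an independent set, then in each coordinate, its agents' values lie all in $\{0,2\}$ or all in $\{-2,0\}$. So there is a point $y_I$, with entries $\pm1$, at distance 1 from all of them.

Suppose four independent sets cover at least $(1-\delta)n$ vertices. Open the four corresponding points $y_I$. Every covered agent has cost at most 1. Two covered agents cannot both strictly improve at the same location, since they are at distance at least 2. A deviating group therefore has at most $\delta n+1<n/k$ members. This clustering is exactly fair, so the promise holds.

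Let $X$ be the output of the supposed algorithm on this instance. For each $x\in X$, define
$$I_x=\{v:\|p_v-x\|_\infty<2\}.$$
Each $I_x$ is independent, because adjacent agents are at distance 4. Let $I$ be the largest of the four covering sets. Members of $I\setminus\bigcup_xI_x$ have cost at least 2 and are at distance 1 from $y_I$. As $\rho<2$, there are fewer than $n/5$ of them. Hence
$$\sum_{x\in X}|I_x|>\frac{(1-\delta)n}4-\frac n5\ge\frac n{40},$$
and some $I_x$ has more than $n/(40K)=\delta n$ vertices.

Now, given any $F$, run the algorithm for its polynomial time bound, and accept if it returns a center $x$ with $|I_x|>\delta n$. We have shown that this accepts in the first case of Proposition 9. It never accepts in the second case, since every $I_x$ is independent. ◀

The obstacle here is computational: every instance in this reduction has a $3/2$-proportionally fair $k$-clustering. To see this, repeatedly choose an independent set $I$ of $q$ uncovered vertices and open $y_I$. If this happens $k$ times, all agents are covered and the clustering is exactly fair. Otherwise, also open the origin, so that all costs are at most 2. A blocking coalition for the factor $3/2$ would lie at distance less than $4/3$ from some point $y$. It would thus be independent, and so contain a covered agent. That agent would be at distance less than $2/3$ from $y$, and hence less than 2 from another member, which is impossible.

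## 6 Discussion

On planar graphs and in high-dimensional $L^\infty$, no efficient algorithm beats the factor 2 unless P = NP, even on instances that admit exact fairness. Several questions remain.

For connected graphs with one agent per vertex, exact fairness is guaranteed at quotas up to 3 and is NP-complete to decide at every quota from 7 on. We have not resolved quotas 4, 5 and 6. The proof of Theorem 5 does not extend directly, because in larger connected sets some vertices may be at distance 2 from their center, and a single deviation can then take vertices from several sets.

For $L^\infty$, Theorem 10 does not determine which factor always exists. If that factor is below 2, then there are fairness guarantees that can be met on every instance but are NP-hard to meet. It would also be interesting to find the corresponding thresholds for $L^1$, and for $L^\infty$ with $k\in\{2,3,4\}$.

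Finally, proportional fairness is closely tied to representation axioms in multiwinner voting and to plurality points [9, 10]. Whether similar gaps arise when one optimizes those notions instance by instance is a natural next question.
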